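# The Price of Low Rank in Multi-Dictionary Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dictionary sparse coding writes a data matrix as $X=\Psi Z\Phi^T$ for two fixed dictionaries and a sparse code $Z$. Scalable methods such as LRMDS also require $Z$ to have low rank. This looks harmless when $X$ itself has low rank, because an exact code of the same rank then exists. We ask: *How much sparsity is lost by giving low-rank data a low-rank code, and can a larger rank parameter win it back?*

We measure sparsity by the $L_1$ norm. For data and codes of rank $r$, the worst-case loss is exactly the maximal projection constant. It is $4/3$ for $r=2$, the golden ratio for $r=3$, and asymptotically $\sqrt r$. If one dictionary is a basis, a code rank depending only on $r$ makes the loss small. Our main result is that with two over-complete dictionaries no such rank exists. We construct incoherent, well-conditioned dictionaries with $n$ atoms each, and rank-$r$ data, for which every code of rank up to $n-n^{0.98}$ still loses a factor $(1-o(1))\sqrt r$. This factor is asymptotically optimal, and a matching bound holds for approximate coding.

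## 1 Introduction

Two-way data, such as sensor readings over time, can be encoded with one dictionary for each mode. There are two families of models for the coding matrix. The first, represented by 2D-OMP [2], asks only that it be sparse. The second, represented by TGSD [3] and by the LRMDS method of Ma, McNeil, Magner and Bogdanov [1], factors it as $Z=YW$ with a small inner dimension. Ma et al. motivate the second family in part by noting that a sparse solver may miss a low-rank representation of the data. We study the opposite risk, that a low-rank solver misses a sparse one.

A small example shows that this can happen. Let $\Psi$ consist of three unit vectors in the plane at mutual angles of $120^\circ$, let $\Phi=I_3$, and let $X=\Psi$. The data has rank two, and its cheapest code is $I_3$, with $L_1$ norm $3$. The codes of rank two are the matrices $I_3-\mathbf 1a^T$ with $\sum_j a_j=1$. Their cost is
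$$\sum_j\big(|1-a_j|+2|a_j|\big)\ \ge\ \sum_j(1+a_j)=4 .$$

Here the remedy is to raise the code rank from two to three. One might expect that a generous rank parameter always works. We show that it does not. Even for data of rank two, every near-optimal code may have almost full rank, nearly twice the number of rows of the data matrix. The obstruction is a finite form of Enflo's counterexample to the approximation problem for Banach spaces. Our contributions are as follows.

- **Exact price:** We determine the worst-case loss for rank-$r$ codes of rank-$r$ data, and give a closed-form re-coding step that meets this bound (Theorem 4.1).
- **Limits of a larger rank:** With two over-complete dictionaries, asymptotically the same loss persists up to almost full rank (Theorem 4.3). This cannot happen when one dictionary is a basis (Theorem 4.2).
- **Robustness:** The lower bound holds for incoherent dictionaries of redundancy about two. It remains asymptotically sharp when a relative error is allowed.

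## 2 Related work

**Multi-dictionary coding.** The analysis in [1] concerns atom selection for a signal that is assumed to have a code which is both sparse and of low rank. Later work bounds the sample complexity of learning dictionaries under a rank constraint [4]. We instead compare the constrained and unconstrained optima for given dictionaries. We know of no earlier statement of Theorem 4.1 or 4.3.

**Generalized inverses and projections.** The case $X=\Psi=\Phi^T$ asks for a sparse generalized inverse. Fampa and Lee [5] and Xu et al. [6] find one of rank $r$, supported on an $r\times r$ block, within a factor of about $r^2$ of the least $L_1$ norm. Our re-coding step applies to all dictionaries but does not give such a block. It uses the change of weights behind the Kadec–Snobar theorem [7], and its constant is identified by a formula of Chalmers and Lewicki [8]. Theorem 4.2 uses standard arguments and is included for contrast. Its exponential lower bound is of the kind proved for $L_1$ spaces in [10].

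**Tensor norms and the approximation problem.** The least $L_1$ norm of a code is a projective tensor norm. Pełczyński and Tomczak-Jaegermann [11] showed that exactly optimal representations can need as many terms as Carathéodory's theorem allows. Our lower bound fixes the rank of the tensor and also excludes approximately optimal representations.

Grothendieck [12] related the approximation problem to continuous kernels with square zero and nonzero trace. Enflo [13] and Davie [14] gave counterexamples by passing a trace through a sequence of scales. We borrow that idea, and implement it with affine planes to control the constants. Pisier [15] constructed a space in which every rank-$r$ projection has norm at least $c\sqrt r$. Our Lemma A.4 is in the spirit of the Gluskin–Szarek method [16], which shows that random quotients of $\ell_1^n$ admit few operators of small norm.

## 3 Preliminaries

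The data is $X\in\mathbb R^{N\times M}$. The dictionaries $\Psi\in\mathbb R^{N\times n_1}$ and $\Phi\in\mathbb R^{M\times n_2}$ have unit-norm columns, called atoms. The *coherence* of a dictionary is the largest absolute inner product between two different atoms. A *code* of $X$ is a matrix $Z$ with $\Psi Z\Phi^T=X$, and its *cost* is $\|Z\|_1=\sum_{ij}|Z_{ij}|$. We assume that $X\neq0$ and that $X$ has a code.

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the Frobenius norm, the nuclear norm and the largest absolute entry. The matrices $I_n$ and $J_n$ are the identity and the all-ones matrix. All projections are orthogonal. Define
$$\lambda_r=\sup\ \sum_{i,j}w_iw_j|P_{ij}|, \tag{1}$$
where $P$ ranges over rank-$r$ projections of any size and $w$ over unit vectors with positive entries. This quantity is nondecreasing in $r$, and $\lambda_r\le\sqrt r$ by Cauchy–Schwarz. It equals the maximal absolute projection constant of $r$-dimensional real normed spaces [8]. Known values are $\lambda_1=1$, $\lambda_2=4/3$, $\lambda_3=(1+\sqrt5)/2$, $\lambda_7=5/2$ and $\lambda_{23}=14/3$ (see [9]).

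## 4 Problem formulation and solutions

### 4.1 Problem formulation

Let $\mathrm{opt}(X)$ be the least cost of a code. This is the 2D coding problem in Eq. (1) of [1] with the $L_1$ penalty. Let $\mathrm{opt}_k(X)$ be the least cost of a code $YW$ with inner dimension $k$.

**Problem definition:** *For $k\ge r$, determine the price of low rank*
$$\rho(r,k)=\sup\ \frac{\mathrm{opt}_k(X)}{\mathrm{opt}(X)},$$
*where the supremum is over all pairs of dictionaries and all data of rank at most $r$.*

### 4.2 Re-coding at the rank of the data

Algorithm 1 turns any code into one of the least possible rank. It splits each coefficient between its left and right atom, so that $Z=AB^T$. It then inserts a rank-$r$ projection between the two factors.

> **Algorithm 1: Low-rank re-coding**
>
> **Input:** data $X$ of rank $r$, and a code $Z$ with nonzero entries $z_t$ at positions $(i_t,j_t)$.
>
> 1. Let column $t$ of $A$ be $\operatorname{sgn}(z_t)\sqrt{|z_t|}\,e_{i_t}$.
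> 2. Let column $t$ of $B$ be $\sqrt{|z_t|}\,e_{j_t}$.
> 3. Let $U$ be an orthonormal basis of the column space of $(\Phi B)^\dagger X^T$.
> 4. Return $Y=AU$ and $W=U^TB^T$.

**Theorem 4.1 (Exact price at the data rank).** *Algorithm 1 returns a code $YW$ of rank $r$ that uses only atoms used by $Z$ and satisfies $\|YW\|_1\le\lambda_r\|Z\|_1$. Moreover, $\rho(r,r)=\lambda_r$, even if $\Phi$ is required to be an identity matrix.*

An optimal input $Z$ can be found by linear programming, so this guarantee is algorithmic.

### 4.3 Theoretical analysis of larger ranks

**One basis:** If one dictionary has independent atoms, the price can be brought close to one at a rank that does not depend on the dictionary sizes.

**Theorem 4.2 (Price with one basis).** *Consider data of rank at most $r$.*

*(a) If $\Phi$ has linearly independent atoms, $0<\epsilon<1$ and $k\ge(1+2/\epsilon)^r$, then $\mathrm{opt}_k(X)\le\mathrm{opt}(X)/(1-\epsilon)$.*

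*(b) For each $\alpha\ge1$ there is an instance with $\Phi=I$ in which $\mathrm{opt}_k(X)\le\alpha\,\mathrm{opt}(X)$ requires $k\ge\lfloor e^{r/(64\alpha^2)}\rfloor/(32\alpha^2)$.*

**Two over-complete dictionaries:** We now state the main result.

**Theorem 4.3 (The price persists up to almost full rank).** *There are constants $\rho_r>1$ for $r\ge2$, with $\rho_r/\sqrt r\to1$, such that the following holds. For each $r\ge 2$ and infinitely many $n$, there are:*

- *dictionaries $\Psi,\Phi$, each with $n$ atoms in dimension $(\tfrac12+o(1))n$, coherence $O(n^{-1/5})$ and condition number $1+o(1)$;*
- *data $X$ of rank at most $r$ that has a diagonal code.*

*For every $\theta\in[0,1]$, every matrix $Z$ with*
$$\operatorname{rank}Z\le n-n^{0.98}\qquad\text{and}\qquad\|X-\Psi Z\Phi^T\|_F\le\theta\|X\|_F$$
*satisfies*
$$\|Z\|_1\ \ge\ \big(\rho_r-\theta\sqrt r-o(1)\big)\,\mathrm{opt}(X).$$
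*Here $o(1)$ refers to $n\to\infty$ with $r$ fixed.*

Taking $\theta=0$ and using Theorem 4.1 gives
$$(1-o_r(1))\sqrt r=\rho_r\ \le\ \rho(r,k)\ \le\ \lambda_r\ \le\ \sqrt r\qquad\text{for every }k\ge r .$$
In other words, the worst-case price is asymptotically the same for all choices of the rank parameter. The dependence on $\theta$ is also asymptotically sharp. Indeed, scaling the output of Algorithm 1 by $1-\theta$ gives relative error $\theta$ at cost at most $(1-\theta)\sqrt r\,\mathrm{opt}(X)$. All proofs are in the supplement.

## 5 Analytical evaluation

The table summarizes the worst-case price for data of rank $r\ge2$.

| Dictionaries | Price at $k=r$ | Price as $k\to\infty$ | Rank needed for price $2$ (large $r$) |
|---|---|---|---|
| Two bases | $1$ | $1$ | $r$ |
| One basis | $\lambda_r$ | $1$ | $e^{\Theta(r)}$ |
| Both over-complete | $\lambda_r$ | $(1-o(1))\sqrt r$, always $>1$ | $(1-o(1))n$ |

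**Fixed budget.** In the instances of Theorem 4.3, the budget $\mathrm{opt}(X)$ suffices for zero error without a rank constraint. With the same budget and rank at most $n-n^{0.98}$, the relative error is at least $(\rho_r-1)/\sqrt r-o(1)$. For large $r$, this is barely better than the error of the zero code.

**Scope.** The real-data experiments in [1] use a graph Fourier basis on one side, so they fall in the second row. The synthetic experiments with stacked dictionaries on both sides fall in the third. Our lower bound uses very large, specially constructed dictionaries, and does not show that the dictionaries of [1] attain it. It concerns the cost $\|YW\|_1$, which differs from the separate penalties on $Y$ and $W$ in TGSD.

## 6 Conclusion

We determined the worst-case cost of a rank constraint in two-dictionary $L_1$ coding, exactly at the rank of the data and asymptotically at every larger rank. With two over-complete dictionaries, low rank of the data gives no bound on the rank of a good code. The exact value of $\lim_{k\to\infty}\rho(r,k)$ for fixed $r\ge2$ remains open, as does the price for tensors with three or more dictionaries.

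## References

[1] B. Ma, M. McNeil, A. Magner, P. Bogdanov. Low rank multi-dictionary selection at scale. *KDD*, 2024.

[2] Y. Fang, J. Wu, B. Huang. 2D sparse signal recovery via 2D orthogonal matching pursuit. *Sci. China Inf. Sci.* 55, 2012.

[3] M. McNeil, L. Zhang, P. Bogdanov. Temporal graph signal decomposition. *KDD*, 2021.

[4] Multi-dictionary learning for low rank sparse coding. arXiv:2509.10033, 2025.

[5] M. Fampa, J. Lee. On sparse reflexive generalized inverses. *Oper. Res. Lett.* 46, 2018.

[6] L. Xu, M. Fampa, J. Lee, G. Ponte. Approximate 1-norm minimization and minimum-rank structured sparsity for various generalized inverses via local search. arXiv:1903.05744.

[7] M. I. Kadec, M. G. Snobar. Some functionals over a compact Minkowski space. *Math. Notes* 10, 1971.

[8] B. L. Chalmers, G. Lewicki. Three-dimensional subspace of $l_\infty^{(5)}$ with maximal projection constant. *J. Funct. Anal.* 257, 2009.

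[9] B. Deręgowska, B. Lewandowska. A simple proof of the Grünbaum conjecture. arXiv:2206.09454.

[10] T. Figiel, W. B. Johnson, G. Schechtman. Factorizations of natural embeddings of $l_p^n$ into $L_r$, I. *Studia Math.* 89, 1988.

[11] A. Pełczyński, N. Tomczak-Jaegermann. On the length of faithful nuclear representations of finite rank operators. *Mathematika* 35, 1988.

[12] A. Grothendieck. Produits tensoriels topologiques et espaces nucléaires. *Mem. Amer. Math. Soc.* 16, 1955.

[13] P. Enflo. A counterexample to the approximation problem in Banach spaces. *Acta Math.* 130, 1973.

[14] A. M. Davie. The approximation problem for Banach spaces. *Bull. London Math. Soc.* 5, 1973.

[15] G. Pisier. Counterexamples to a conjecture of Grothendieck. *Acta Math.* 151, 1983.

[16] S. J. Szarek. The finite dimensional basis problem with an appendix on nets of Grassmann manifolds. *Acta Math.* 151, 1983.

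[17] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22, 2003.

[18] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[19] M. Fickus, D. G. Mixon, J. C. Tremain. Steiner equiangular tight frames. *Linear Algebra Appl.* 436, 2012.

# Supplemental Material

Section A proves the main theorem. Sections B and C prove Theorems 4.1 and 4.2. The letters $c,C$ denote positive absolute constants.

## A Proof of Theorem 4.3

We build an instance in which $I_n/n$ is a code, and impose two kinds of linear constraints on all other codes. The first comes from a matrix with square zero, and forces every cheap code to have a large trace. The second comes from a random pair of subspaces, and forces every cheap code to be close to a multiple of the identity. Together they force almost full rank.

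We use two standard facts.

**(F1)** [17] Let $P$ project onto a uniformly random $d$-dimensional subspace of $\mathbb R^p$. For fixed $x$ and $0<\eta<1$, the inequality $\big|\frac pd\|Px\|^2-\|x\|^2\big|\le\eta\|x\|^2$ fails with probability at most $2e^{-cd\eta^2}$.

**(F2)** [18, Ch. 5] Let $O$ be uniform on $SO(p)$, $p\ge3$, and let $f$ be $\Lambda$-Lipschitz for the Frobenius norm. Then $|f(O)-\mathbb Ef|\le t$ fails with probability at most $2e^{-cpt^2/\Lambda^2}$.

The *leverage* of a subspace $\mathcal S\subseteq\mathbb R^n$ is $\ell(\mathcal S)=\max_i\|P_{\mathcal S}e_i\|^2$. Note that $\|P_{\mathcal S}\|_{\max}\le\ell(\mathcal S)$ and $\dim\mathcal S\le n\,\ell(\mathcal S)$.

Throughout, $\Gamma$ is the Gram matrix of a tight frame of $m$ unit vectors in $\mathbb R^r$, so that $\frac rm\Gamma$ is a rank-$r$ projection. The frame has coherence $\mu<1$. We assume that $m$ is even and $m\ge\max(2r,m_0)$, where $m_0\ge64$ is a large absolute constant. The frame is chosen in Section A.4.

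### A.1 A matrix with square zero

Call symmetric matrices $G_0,G_1,\dots$ a *$\beta$-family* if $G_aG_b=0$ for $a\ne b$ and $\|G_a-I\|_{\max}\le\beta$ for all $a$.

**Lemma A.1 (Mutually orthogonal approximations of the identity).**

*(i) If $s\ge2$ is a power of two, there is a $(1/s)$-family of $s$ matrices of size $s^4\times s^4$ whose ranges have leverage at most $1/s$.*

*(ii) If $h\le10\log_2m$, there is a $\beta$-family of $h$ matrices of size $m\times m$ with $G_a\Gamma=0$ and $\beta\le2r\mu/m+C\log m/\sqrt m$.*

*Proof.* (i) Put $q=s^2$ and index the coordinates by the plane $\mathbb F_q^2$. For $u\in\mathbb F_q$, let $L_u$ be the 0/1 matrix of pairs of points, equal or not, that lie on a common line of slope $u$. Then $L_u^2=qL_u$, $L_uJ=qJ$, and $L_uL_v=J$ for $u\ne v$. Hence the matrices $P_u=L_u/q-J/q^2$ are mutually orthogonal projections.

Split the $q$ slopes into $s$ groups of size $s$. For each group $D$, set
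$$G_D=\frac{q^2}{s(q-1)}\sum_{u\in D}P_u .$$
Its diagonal entries are $1$, and its other entries are $1/(s+1)$ or $-1/(q-1)$. Its range has leverage $s(q-1)/q^2\le1/s$.

(ii) Put $p=m-r$ and $u_i=\sqrt{m/p}\,(I-\frac rm\Gamma)e_i$. These are unit vectors in $\ker\Gamma$, and $|\langle u_i,u_j\rangle|\le r\mu/p\le2r\mu/m$ for $i\ne j$.

Rotate $h$ mutually orthogonal subspaces of $\ker\Gamma$, each of dimension $d=\lfloor p/h\rfloor$, by one uniformly random rotation of $\ker\Gamma$. Let $P_a$ be the resulting projections, and set $G_a=\frac mdP_a$. Then $(G_a)_{ij}=\frac pd\langle P_au_i,P_au_j\rangle$.

Apply (F1) to all vectors $u_i\pm u_j$ and all $a$, with $\eta=C\sqrt{\log m/d}$. By a union bound and polarization, some rotation gives $|(G_a)_{ij}-\langle u_i,u_j\rangle|\le\eta$ for all $a,i,j$. Finally, $\eta=O(\log m/\sqrt m)$. ∎

We say that $K$ has *type $(g,\nu,\epsilon)$* if
$$K^2=0\qquad\text{and}\qquad\|K-I_g\otimes(J_\nu-I_\nu)\|_{\max}\le\epsilon .$$
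A subspace *carries* $K$ if it contains the row space of $K$, the column space of $K$, and $\mathbb R^g\otimes\mathbf 1_\nu$. The next lemma lengthens the blocks at a small loss of accuracy.

**Lemma A.2 (One change of scale).** *Let $K'$ have type $(2^b,\nu,\epsilon)$ and be carried by $\mathcal S'$. Let $G_0,\dots,G_{2b}$ be a $\beta$-family of $g\times g$ matrices, and let $\mathcal W$ be the range of $G_0$. There are matrices $E_a$ such that*
$$K=G_0\otimes K'+\sum_{a=1}^{2b}G_a\otimes E_a\otimes J_\nu \tag{2}$$
*has type $\big(g,\,2^b\nu,\,(1+\beta)(1+\epsilon)-1\big)$. It is carried by a subspace $\mathcal S\subseteq\mathbb R^g\otimes\mathcal S'$ with $\ell(\mathcal S)\le\ell(\mathcal W)\ell(\mathcal S')+1/\nu$.*

*Proof.* Classify the ordered pairs $(x,y)$ of distinct $b$-bit strings by the first position where they differ and by the bit of $x$ at that position. Let $E_1,\dots,E_{2b}$ be the 0/1 matrices of these classes. They sum to $J-I$. Within a class no string occurs both as $x$ and as $y$, so $E_a^2=0$. All cross terms in $K^2$ vanish because the $G_a$ annihilate each other. Therefore $K^2=0$.

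Put $T=I_{2^b}\otimes(J_\nu-I_\nu)$. The 0/1 matrices $T$ and $E_a\otimes J_\nu$ have disjoint supports and sum to $J-I$. Hence
$$K-I_g\otimes(J-I)=G_0\otimes(K'-T)+\Big[(G_0-I)\otimes T+\sum_a(G_a-I)\otimes E_a\otimes J_\nu\Big].$$
The entries of the first term are at most $(1+\beta)\epsilon$ in absolute value. Those of the bracket are at most $\beta$. This proves the type.

Let $\mathcal S=(\mathcal W\otimes\mathcal S')\oplus(\mathcal W^\perp\otimes\mathbb R^{2^b}\otimes\mathbf 1_\nu)$. Since $\mathcal S'\supseteq\mathbb R^{2^b}\otimes\mathbf 1_\nu$, we have
$$\mathbb R^g\otimes\mathbb R^{2^b}\otimes\mathbf 1_\nu\ \subseteq\ \mathcal S\ \subseteq\ \mathbb R^g\otimes\mathcal S'.$$
By (2), $\mathcal S$ carries $K$. Adding the leverages of its two orthogonal summands gives the last claim. ∎

Iterating Lemma A.2 gives arbitrarily long blocks with an error that does not depend on their length.

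**Lemma A.3 (Arbitrarily long blocks).** *Let $\epsilon=2r\mu/m+C\log m/\sqrt m$. For infinitely many $n=m\nu$, there is a matrix $K$ of type $(m,\nu,\epsilon)$ with $K(\Gamma\otimes J_\nu)=(\Gamma\otimes J_\nu)K=0$. It is carried by a subspace $\mathcal S$ of even codimension with $\ell(\mathcal S)\le n^{-1/5}$.*

*Proof.* Let $s_1$ be the power of two in $[m,2m)$, and put $s_i=2^{i-1}s_1$ for $i\le L$. Start with $K_L=0$. It has type $(s_L^4,1,0)$ and is carried by the whole space.

For $i=L-1,\dots,1$, apply Lemma A.2 to $K_{i+1}$, using Lemma A.1(i) with $s=s_i$. This needs $8\log_2(2s_i)+1$ matrices, which is at most $s_i$ because $s_i\ge64$. We obtain $K_i$ of type $(s_i^4,\nu_i,\epsilon_i)$, where $\nu_i=(s_{i+1}\cdots s_L)^4$ and
$$\epsilon_1\le\prod_i(1+1/s_i)-1\le e^{2/s_1}-1\le3/m .$$

The leverages $\ell_i$ of the carriers $\mathcal S_i$ satisfy $\ell_L=1$ and $\ell_i\le\ell_{i+1}/s_i+1/\nu_{i+1}$. With $\sigma=s_1\cdots s_L$, this gives
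$$\ell_1\le\frac{s_L}{\sigma}+\sum_{i<L}\frac{s_is_{i+1}}{\sigma}\le\frac{Ls_L^2}{\sigma}=\sigma^{-1+o(1)}\qquad(L\to\infty).$$
The last step holds because $\log\sigma$ grows like $L^2$, while $\log(Ls_L^2)$ grows like $L$.

Apply Lemma A.2 once more, to $K_1$, using Lemma A.1(ii) with $h=8\log_2s_1+1\le10\log_2m$. After enlarging $C$, the result $K$ has type $(m,\sigma^4,\epsilon)$. It annihilates $\Gamma\otimes J$ on both sides, by (2) and $G_a\Gamma=\Gamma G_a=0$. It is carried by $\mathcal S=\mathbb R^m\otimes\mathcal S_1$, whose codimension is a multiple of the even number $m$. Since $n=m\sigma^4$, we have $\ell(\mathcal S)=\ell_1\le n^{-1/5}$ for large $L$. ∎

### A.2 Random constraints

**Lemma A.4 (Cheap solutions are nearly scalar).** *Let $n$ be large, and let $\mathcal S\subset\mathbb R^n$ have even codimension and leverage at most $n^{-1/5}$. Let $\Pi$ project onto $\mathcal S^\perp$. There are mutually orthogonal projections $P_+,P_-$ with sum $\Pi$ such that:*

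*(i) $\|2P_\pm-I\|_{\max}\le2n^{-1/5}$;*

*(ii) if $\|Z\|_1\le1$ and $\|P_+ZP_-\|_F\le1/n$, then $\|Z-\zeta I\|_*\le Cn^{-1/30}$ for some scalar $\zeta$.*

*Proof.* Let $p=\dim\mathcal S^\perp\ge n-n^{4/5}$. In an orthonormal basis of $\mathcal S^\perp$, put $R=ODO^T$. Here $O$ is uniform on $SO(p)$, and $D$ is diagonal with $p/2$ entries $+1$ and $p/2$ entries $-1$. Extend $R$ by zero on $\mathcal S$, and set $P_\pm=(\Pi\pm R)/2$. The maps $O\mapsto P_\pm$ are 1-Lipschitz.

*Step 1: entries.* Each entry of $R$ has mean zero and is 2-Lipschitz. By (F2) and a union bound, $\|R\|_{\max}\le n^{-1/5}$ with probability $1-o(1)$. Together with $\|\Pi-I\|_{\max}\le n^{-1/5}$, this gives (i).

*Step 2: expectations.* The law of $R$ is invariant under all orthogonal conjugations of $\mathcal S^\perp$, because $D$ commutes with a reflection. In the chosen basis we therefore have
$$\mathbb E R_{ij}R_{kl}=a\,\delta_{ij}\delta_{kl}+b\,(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$
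The identities $\operatorname{tr}R=0$ and $R^2=\Pi$ give $ap+2b=0$ and $a+(p+1)b=1$. Thus $|a|,|b|=O(1/n)$.

Fix $V$ with $\|V\|_1\le1$, and put $\tilde V=\Pi V\Pi$. Then
$$4\,\mathbb E[P_+VP_-]=\tilde V-\mathbb E[R\tilde VR]=\tilde V-a\tilde V-b\tilde V^T-\zeta\Pi,\qquad\zeta=b\operatorname{tr}\tilde V .$$
We have $\|\tilde V\|_*\le\|V\|_1\le1$, so $|\zeta|=O(1/n)$ and $\|\zeta(I-\Pi)\|_*=O(n^{-1/5})$. Also $\|V-\tilde V\|_*\le2n^{-1/10}$, because this holds for each $V=e_ie_j^T$ by the leverage bound. Jensen's inequality now gives
$$\|V-\zeta I\|_*\le4\,\mathbb E\|P_+VP_-\|_*+O(n^{-1/10}). \tag{3}$$

*Step 3: a net.* Let $\tau=n^{-11/10}$. Let $\mathcal N$ be the set of matrices $V$ with entries in $\tau\mathbb Z$, $\|V\|_1\le1$ and $\|V\|_F^2\le7n^{-1/5}$. Each is a sum of at most $1/\tau$ terms $\pm\tau e_ie_j^T$, so $|\mathcal N|\le\exp(Cn^{11/10}\log n)$.

The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ shows that $O\mapsto\|P_+VP_-\|_*$ is $2\|V\|_F$-Lipschitz. By (F2), for each $V\in\mathcal N$ the bound
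$$\mathbb E\|P_+VP_-\|_*\le\|P_+VP_-\|_*+n^{-1/30} \tag{4}$$
fails with probability at most $2\exp(-cn^{17/15})$. Since $17/15>11/10$, we can fix $O$ so that (i) holds and (4) holds for all $V\in\mathcal N$.

*Step 4: rounding.* Let $Z$ be as in (ii), and put $x=2P_+e_i$ and $y=2P_-e_j$. By (i), $\|xy^T-e_ie_j^T\|_{\max}\le6n^{-1/5}$. Therefore
$$|Z_{ij}|\le|x^TZy|+6n^{-1/5}\le4/n+6n^{-1/5}\le7n^{-1/5}.$$
It follows that $\|Z\|_F^2\le\|Z\|_{\max}\|Z\|_1\le7n^{-1/5}$.

Round the entries of $Z$ toward zero to obtain $V\in\mathcal N$. Then $\|Z-V\|_F^2\le\tau$, and so $\|Z-V\|_*\le\sqrt{n\tau}=n^{-1/20}$. Hence $\|P_+VP_-\|_*\le n^{-1/2}+n^{-1/20}$. Combining these two bounds with (3) and (4) proves (ii). ∎

### A.3 The instance and its lower bound

**Dictionaries and data.** Take $K$ and $\mathcal S$ from Lemma A.3, and $P_\pm$ from Lemma A.4. Let $Q=\frac rn\Gamma\otimes J_\nu$, which is a rank-$r$ projection. Let $P_{\rm col}$ and $P_{\rm row}$ project onto the column and row spaces of $K$.

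These two spaces are orthogonal because $K^2=0$. Both are orthogonal to the range of $Q$, and all three lie in $\mathcal S$. Therefore
$$P_\Psi=Q+P_{\rm col}+P_+,\qquad P_\Phi=Q+P_{\rm row}+P_-$$
are projections, and $P_\Psi P_\Phi=Q$. Choose $\Psi_0,\Phi_0$ with orthonormal rows such that $\Psi_0^T\Psi_0=P_\Psi$ and $\Phi_0^T\Phi_0=P_\Phi$. Set
$$X=\tfrac1n\Psi_0\Phi_0^T .$$
Since $\Psi_0^TX\Phi_0=Q/n$, the data has rank $r$ and $\|X\|_F=\sqrt r/n$.

By Lemma A.4(i) and the leverage bound, $\|2P_\Psi-I\|_{\max}\le4n^{-1/5}$, and likewise for $P_\Phi$. So each matrix $\Psi_0,\Phi_0$ has $(\frac12+o(1))n$ rows and columns of squared norm $\frac12+o(1)$. Normalizing the columns gives dictionaries $\Psi,\Phi$ with the stated coherence and condition number.

Normalization rescales the rows and columns of every coding matrix. It preserves rank and multiplies all costs by $\frac12+o(1)$. It therefore suffices to prove the bound for $\Psi_0,\Phi_0$. For these, $I/n$ is a code, so $\mathrm{opt}(X)\le1$.

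**Deficient rank forces a small trace.** Put $\kappa=\mu+(1-\mu)\epsilon$. Let $Z$ satisfy the rank and error conditions of the theorem. We claim that
$$\|Z\|_1\ge1/\kappa-\theta\sqrt r-o(1). \tag{5}$$
We may assume $\|Z\|_1\le B$, where $B=\max(\sqrt r,1/\kappa)$ does not depend on $n$.

Put $\Delta=P_\Psi(Z-I/n)P_\Phi$. The error condition says that $\|\Delta\|_F\le\theta\sqrt r/n$. Since $P_+ZP_-=P_+\Delta P_-$, Lemma A.4(ii) applies to $Z/B$. It gives $\|Z-\zeta I\|_*=O(n^{-1/30})$ for some $\zeta$.

On $\ker Z$, the matrix $Z-\zeta I$ acts as $-\zeta$. Hence $\|Z-\zeta I\|_*\ge|\zeta|\,n^{0.98}$, and
$$|\operatorname{tr}Z|\le n|\zeta|+\|Z-\zeta I\|_*=O(n^{1/50-1/30})=o(1). \tag{6}$$

**A small trace forces a large cost.** Let $H=\Gamma\otimes J_\nu-(1-\mu)K$. Then $H=P_\Psi HP_\Phi$. Also $\operatorname{tr}H=n$, because $K^2=0$ implies $\operatorname{tr}K=0$. The identity
$$H-(1-\mu)I=\big(\Gamma-(1-\mu)I_m\big)\otimes J_\nu-(1-\mu)\big(K-I_m\otimes(J_\nu-I_\nu)\big)$$
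shows that $\|H-(1-\mu)I\|_{\max}\le\kappa$. In particular, $\|H\|_F\le\kappa n+\sqrt n$. Therefore
$$1=\langle I/n,H\rangle=\langle Z,H\rangle-\langle\Delta,H\rangle\le|\operatorname{tr}Z|+\kappa\|Z\|_1+\theta\sqrt r\,(\kappa+n^{-1/2}).$$
Together with (6), this proves (5).

### A.4 Choice of the frame

**Rank two.** Use the tight frame of vectors $(\cos(\pi t/m),\sin(\pi t/m))$, $0\le t<m$. Its coherence is $\mu=\cos(\pi/m)<1$. For a large even $m$ we have $\epsilon<1$, and thus $1/\kappa>1$. This instance is valid for every $r\ge2$.

**Large rank.** We use a variant of the Steiner construction [19]. Let $q\equiv3\pmod4$ be a large prime. Take a Paley Hadamard matrix of order $q+1$ whose first column is all ones. Delete that column and divide by $\sqrt q$. The rows form a tight frame of $q+1$ unit vectors in $\mathbb R^q$, with entries $\pm q^{-1/2}$ and mutual inner products $-1/q$.

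Place a copy of this frame on the coordinates of each of the $q(q+1)$ lines of $\mathbb F_q^2$. Every point lies on $q+1$ lines, so we obtain a tight frame of $m=q(q+1)^2$ unit vectors in dimension $q^2$. This $m$ is even. Two lines share at most one point, so $\mu=1/q$. Hence
$$\kappa=\frac1q+O\Big(\frac{\log q}{q^{3/2}}\Big).$$

For large $r$, take the largest such prime with $q^2\le r$. The prime number theorem for arithmetic progressions gives $q=(1-o(1))\sqrt r$, and so $1/\kappa=(1-o(1))\sqrt r$.

Define $\rho_r$ as the larger value of $1/\kappa$ among the available choices. The data has rank at most $r$ in either case, so (5) completes the proof of Theorem 4.3. ∎

## B Proof of Theorem 4.1

**Upper bound.** In Algorithm 1, put $F=\Psi A$ and $G=\Phi B$, so that $X=FG^T$. Let $V=G^\dagger X^T=(G^\dagger G)F^T$. Since $GV=X^T$, the matrix $V$ has rank $r$.

Let $P=UU^T$ project onto the column space of $V$. This space lies in the range of the projection $G^\dagger G$. Hence $PF^T=P(G^\dagger G)F^T=PV=V$, and
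$$\Psi YW\Phi^T=FPG^T=(GV)^T=X .$$
The code $YW=APB^T$ uses only atoms used by $Z$. By (1), with $w_t=\sqrt{|z_t|/\|Z\|_1}$,
$$\|YW\|_1\le\sum_{s,t}\sqrt{|z_sz_t|}\,|P_{st}|\le\lambda_r\|Z\|_1 .$$
Since $\lambda_r$ is nondecreasing, $\rho(r,r)\le\lambda_r$.

**Lower bound.** Fix a positive unit vector $w$, and let $D=\operatorname{diag}(w)$. Let $P=UU^T$ maximize $\|DPD\|_1$ among rank-$r$ projections. Put $T=DSD$, where $S$ is the entrywise sign of $P$. Every rank-$r$ projection $P'$ satisfies
$$\operatorname{tr}(TP')\le\|DP'D\|_1\le\|DPD\|_1=\operatorname{tr}(TP).$$
Differentiating along $P'=e^{tA}Pe^{-tA}$, for skew-symmetric $A$, gives $TP=PT$.

Take $\Psi=U^TD^{-1}$, $\Phi=I$ and $X=U^TD$. Then $D^2$ is a code of cost $1$. Let $Z$ be any code of rank at most $r$, and put $Q=D^{-1}ZD^{-1}$. Then $U^TQ=U^T$, so $Q$ has the same row space as $U^T$. Thus $PQ=P$ and $QP=Q$, which gives
$$\|Z\|_1\ge\operatorname{tr}(TQ)=\operatorname{tr}(PTQ)=\operatorname{tr}(TPQ)=\operatorname{tr}(TP)=\|DPD\|_1 .$$
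The supremum of the right side over all $w$ is $\lambda_r$.

It remains to give the atoms unit norm. Scale $\Psi$ and $X$ by a common factor so that all $\|\psi_i\|\le1$. Replace each $\psi_i$ by the two atoms $(\psi_i,\pm\sqrt{1-\|\psi_i\|^2})$, and append a zero row to $X$. Splitting each row of an old code equally between the two atoms gives a new code. Adding the paired rows of a new code gives an old one. Neither operation increases rank or cost, so both optima are unchanged. ∎

## C Proof of Theorem 4.2

(a) Let $x_j$ be the columns of $X(\Phi^\dagger)^T$. They span a space $E$ of dimension at most $r$. A matrix $Z$ is a code exactly when its columns satisfy $\Psi z_j=x_j$. Equip $E$ with the norm $|x|=\min\{\|y\|_1:\Psi y=x\}$. Then $\mathrm{opt}(X)=\sum_j|x_j|$.

By the volume bound, the unit sphere of $E$ has an $\epsilon$-net $\{v_l\}$ of size at most $(1+2/\epsilon)^r$. Repeatedly approximating the remainder by a multiple of a net point gives
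$$x_j=\sum_lW_{lj}v_l,\qquad\sum_l|W_{lj}|\le\frac{|x_j|}{1-\epsilon}.$$
Choose the columns of $Y$ so that $\Psi y_l=v_l$ and $\|y_l\|_1=1$. Then $YW$ is a code of cost at most $\mathrm{opt}(X)/(1-\epsilon)$.

(b) Let $n=\lfloor e^{r/(64\alpha^2)}\rfloor$. By Hoeffding's inequality and a union bound, some $n$ vectors in $\{\pm r^{-1/2}\}^r$ have coherence at most $1/(4\alpha)$. Let them form $\Psi$, and take $\Phi=I_n$ and $X=\Psi$. The identity is a code, so $\mathrm{opt}(X)\le n$.

Let $Z$ be a code with $\|Z\|_1\le\alpha n$. The set $T$ of columns with $\|z_j\|_1\le2\alpha$ has at least $n/2$ elements. For $j\in T$, we have $1=\psi_j^T\Psi z_j\le Z_{jj}+\frac12$. So the principal submatrix $Z_{TT}$ has trace at least $|T|/2$ and squared Frobenius norm at most $4\alpha^2|T|$. Therefore
$$\operatorname{rank}Z\ge\frac{(\operatorname{tr}Z_{TT})^2}{\|Z_{TT}\|_F^2}\ge\frac{|T|}{16\alpha^2}\ge\frac n{32\alpha^2}.\qquad∎$$
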